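\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{How Many Components Can a Single Index Afford?\\
\large Minimax Rates in Mixtures of Regressions with Single-index Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the number of components limits estimation of the index in the mixture of linear regressions with single-index proportions of Xiang and Yao (2016). The dimension is fixed, the design density is bounded below on a ball, the parameters are bounded and the proportions are smooth. Suppose first that there are at most $k$ components with a common unknown variance, that the regression function is bounded away from linearity, and that the proportions have a nonvanishing effect on it. Then the index can be estimated with error $(Ck)^k/\sqrt n$, without any separation of the components. For each $\epsilon>0$ there is a $c>0$ such that every estimator has worst-case error at least $c\min\{(ck)^k/\sqrt n,\,n^{-\epsilon}\}$. Hence, if $k\sim\kappa\log n/\log\log n$, the minimax rate is $n^{-(1/2-\kappa)_++o(1)}$. We also show that uniform consistency is impossible when $\kappa>1$. Suppose next that $k$ is unrestricted, the variances may differ, and the $r$th conditional moment is bounded away from polynomials of degree $r$. Then a list of $r+1$ candidate directions is necessary and sufficient for uniform consistency, and its minimax rate is exactly $n^{-1/(2r+2)}$.
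\end{abstract}

\section{Introduction}

When a population consists of latent subgroups, the chance of belonging to each subgroup often depends on the covariates. Young and Hunter (2010) and Huang and Yao (2012) model this dependence nonparametrically while keeping the component regressions linear. To accommodate several covariates, Xiang and Yao (2016, 2020) let the proportions depend on an index $\alpha^Tx$. They call the result the mixture of regression models with varying single-index proportions (MRSIP). Their Theorems 3.1 and 3.3 state that $\alpha$ is identifiable and root-$n$ estimable when the number of components $k$ is fixed and known. They leave unknown $k$ for further research.

In this article, we determine how far the root-$n$ rate extends beyond fixed $k$. One might expect $k$ to be harmless, because $\alpha$ is a single direction shared by all components. This is true for the other model of Xiang and Yao, the mixture of single-index models (MSIM). There every average derivative of the regression function is parallel to $\alpha$, whatever $k$ is (H\"ardle and Stoker, 1989). In the MRSIP, however, the same covariates enter both the proportions and the slopes. We show that a rotation of the index can be absorbed by the slopes, leaving a trace only in moments of order nearly $2k$.

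For components with a common variance, under boundedness, smoothness and signal conditions, we prove that the price is a factor $k^k$, up to a factor exponential in $k$. The lower bound uses only unit variances and linear proportions, so it also applies to the model with unequal variances. We then drop the bound on $k$ and the common variance. The index can then be determined only up to a finite list. For classes defined by a nonpolynomial conditional moment, we find the exact length and the exact rate of that list.

The closest earlier observation is due to Fan, Yao and Cai (2003). They showed that the regression function of an adaptive varying-coefficient linear model identifies its index, unless it is a product of two linear forms plus an affine function. Lu, Tj{\o}stheim and Yao (2007) established root-$n$ estimation in that model. The mean of an MRSIP has the varying-coefficient form, so the case $r=1$ of Theorem \ref{thm:iden}(i) is a version of their result. Their exception concerns only the mean, and for fixed $k$ the higher moments remove it. We construct entire conditional laws with several indices and quantify how well finite mixtures imitate them. Breunig (2021) studies random coefficients whose locations vary with observed variables, which involves no unknown index.

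For mixtures without covariates, Heinrich and Kahn (2018) and Wu and Yang (2020) obtained minimax rates for the mixing distribution. For mixtures of experts, see, for example, Nguyen, Nguyen and Ho (2023). We borrow from Wu and Yang the use of Gauss quadrature and of polynomial interpolation and majorization, and the scale $\log n/\log\log n$ also appears in their work. With an unknown common variance their rate is $n^{-1/(4k)}$, whereas the index remains root-$n$ estimable for each fixed $k$. To our knowledge, no earlier result gives the dependence of the index risk on $k$.

Section 2 treats mixtures with at most $k$ components, and Section 3 treats an unrestricted number. Section 4 discusses what remains open. The technical conditions and all proofs are in Section \ref{sec:proofs}.

\section{MRSIP with at Most $k$ Components}
\subsection{Model Definition and an Example with Two Indices}

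We observe independent copies $(x_i,Y_i)$, $i=1,\dots,n$, of $(x,Y)$. The covariate $x$ has an unknown density that is bounded below on its support, the unit ball $\B\subset\mathbb R^p$, where $p\ge2$. The model is
\begin{equation}\label{model}
Y|_x\sim\sum_{j=1}^k\pi_j(\alpha^Tx)\,N\{L_j(x),\sigma_j^2\},\qquad L_j(x)=\beta_{j0}+\beta_j^Tx,\quad\|\alpha\|=1.
\end{equation}
Intercepts are included, as in Example 2 of Xiang and Yao (2016). Write $M_r(x)=E(Y^r|x)$. We identify $\alpha$ with $-\alpha$ and use the metric $d(\alpha,\tilde\alpha)=\{1-(\alpha^T\tilde\alpha)^2\}^{1/2}$. For a class $\cQ$ of models, the minimax risk of a list of $s$ directions is
\[
R_s(n,\cQ)=\inf_{\hat\alpha_1,\dots,\hat\alpha_s}\ \sup_{\cQ}\ E\min_{l\le s}d(\hat\alpha_l,\alpha).
\]
Thus $R_1$ is the ordinary minimax risk.

Conditions (C1)--(C5) are stated in Section \ref{sec:proofs} in terms of constants $\underline f$, $\Lambda$ and $\Delta$. Condition (C1) concerns the design and is always in force. Conditions (C2) and (C3) bound the parameters and the first two derivatives of the proportions by constants free of $k$. Condition (C4) keeps $M_r$ at distance $\Delta$ from polynomials of degree at most $r$. Condition (C5) requires $|\sum_j\pi_j'(\alpha^Tx)L_j(x)|\ge\Delta$ at one interior point. Define
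\begin{itemize}
\item $\cP_r$: all models (\ref{model}), with any finite $k$, that satisfy (C2)--(C4);
\item $\cQ_k$: the models in $\cP_1$ that have at most $k$ components, have a common unknown variance and satisfy (C5).
\end{itemize}
Components may coincide and proportions may vanish. Constants $c,C>0$ may change from line to line. They may depend on $p,\underline f,\Lambda,\Delta$ and on the indices of $\cP_r$ and $R_s$, but never on $n$ or $k$.

The source of the difficulty is an elementary identity. Let $U[a,b]$ be the uniform law on the segment joining $a$ and $b$. For $a,b\in(0,1)$,
\begin{equation}\label{identity}
a\,U[0,a]+(1-a)\,U[a,b]=b\,U[0,b]+(1-b)\,U[a,b].
\end{equation}
For $|\theta|\le\pi/4$, put
\[
\alpha_\theta=(\cos\theta,\sin\theta,0,\dots,0)^T,\qquad a=\tfrac12+\tfrac14\alpha_\theta^Tx,\qquad b=\tfrac12+\tfrac14\alpha_{-\theta}^Tx .
\]
The left side of (\ref{identity}) mixes the affine functions $\xi a$ and $a+\xi(b-a)$, $\xi\in[0,1]$, with weights that depend only on $\alpha_\theta^Tx$. On the right side the weights depend only on $\alpha_{-\theta}^Tx$. So one conditional law has two indices.

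To obtain a finite mixture, let $(\omega_{li},\xi_{li})_{i\le k_l}$, $l=1,2$, be the weights and nodes of the $k_l$-point Gauss--Legendre rule on $[0,1]$, and set
\begin{equation}\label{example}
\mu_{a,b}=a\sum_{i=1}^{k_1}\omega_{1i}\,\delta_{\xi_{1i}a}+(1-a)\sum_{i=1}^{k_2}\omega_{2i}\,\delta_{a+\xi_{2i}(b-a)} .
\end{equation}
Let $P_\theta$ be the model $Y|_x\sim\mu_{a,b}*N(0,1)$. It is an MRSIP with index $\alpha_\theta$ and $k_1+k_2$ components. Its proportions are positive, linear and nonconstant, and its components are distinct for $\theta\neq0$. It therefore meets the identifiability conditions of Xiang and Yao. For small $\theta$ the second segment is short, so almost all components can be spent on the first.

\subsection{Estimation Procedure and Minimax Rates}

Let $\cH$ be the closure, in the Sobolev space $W^{p,2}$, of the smooth functions with compact support inside $\B$. Let $\|\cdot\|_*$ be the dual norm, where a function $M$ acts by $\psi\mapsto\int M\psi\,dx$. Let $\mathcal G$ consist of the functions $g(\alpha^Tx)$ with $\|\alpha\|=1$, $|g|\le1$ and $g$ 1-Lipschitz.

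\medskip\noindent\textbf{Step 1: Balance the design.} Choose $w\in[0,1/\underline f]^n$ to minimize
\[
\Xi(w)=\sup_{\|\psi\|_{\cH}\le1,\ g\in\mathcal G}\Big|\frac1n\sum_{i=1}^nw_i\psi(x_i)g(x_i)-\int\psi g\,dx\Big| .
\]
Weights of this kind are standard in minimax linear estimation; see Hirshberg and Wager (2021).

\noindent\textbf{Step 2: Estimate the conditional moments.} Put $\hat M_r(\psi)=n^{-1}\sum_iw_iY_i^r\psi(x_i)$.

\noindent\textbf{Step 3: Fit the moments.} Define $D(M,\tilde M)=\max_{1\le r\le2k}k^{-r/2}\|M_r-\tilde M_r\|_*$. Let $\hat\alpha$ be the index of a model in $\cQ_k$ whose moments $\tilde M$ minimize $D(\hat M,\tilde M)$ to within $n^{-1/2}$.

\begin{thm}\label{thm:k}
Assume (C1), $\Lambda\ge1$ and $0<\Delta\le\Delta_0(p)$, where $\Delta_0(p)>0$ is a constant. The following hold for all $k\ge2$ and $n\ge1$.
\begin{enumerate}[(i)]
\item For each $\epsilon>0$ there is a constant $c_\epsilon>0$, free of $n$ and $k$, such that
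\[
c_\epsilon\min\Big\{\frac{(c_\epsilon k)^k}{\sqrt n},\,n^{-\epsilon}\Big\}\le R_1(n,\cQ_k)\le\frac{(Ck)^k}{\sqrt n}.
\]
The estimator $\hat\alpha$ attains the upper bound.
\item For each fixed $s\ge2$,
\[
c\min\Big\{\frac{(ck)^k}{\sqrt n},\,n^{-1/4}\Big\}\le R_s(n,\cQ_k)\le C\min\Big\{\frac{(Ck)^k}{\sqrt n},\,n^{-1/4}\Big\}.
\]
\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
Under the same assumptions, let $k=k_n\ge2$ satisfy $k\log k/\log n\to\kappa\in[0,\infty]$. Then
\[
R_1(n,\cQ_k)=n^{-\max(1/2-\kappa,\,0)+o(1)},\qquad R_s(n,\cQ_k)=n^{-\max(1/2-\kappa,\,1/4)+o(1)}\quad(s\ge2).
\]
If $1/2<\kappa\le1$, then for each $A>(1-\kappa)/(2\kappa-1)$ we have $R_1(n,\cQ_k)\ge(\log n)^{-A}$ for large $n$. If $\kappa>1$, then $\liminf_nR_1(n,\cQ_k)>0$.
\end{cor}

\noindent\textbf{Remark 1.} The minimax risk over $\cQ_k$ is of order $n^{-1/2}$ if and only if $k$ stays bounded. The lower bounds concern uniform performance, so they do not contradict asymptotic normality at a fixed model. They are proved with the models $P_\theta$, and they hold for every class that contains these models, even if $k$, the variances and the design density are known.

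\section{MRSIP with an Unrestricted Number of Components}
\subsection{Model Definition and Identifiability}

Limits of (\ref{model}) as $k\to\infty$ lead to the model
\begin{equation}\label{general}
Y|_x\sim\int N(\beta_0+\beta^Tx,\sigma^2)\,\Pi(d\beta_0,d\beta,d\sigma^2\mid\alpha^Tx),
\end{equation}
where each $\Pi(\cdot\mid z)$ is a probability measure on the parameter set in (C2). Call a direction $\alpha$ \emph{admissible} for a conditional law if that law has a representation (\ref{general}) with index $\alpha$.

\begin{thm}\label{thm:iden}
Assume (C1), and let $r\ge1$ and $\Lambda\ge1$.
\begin{enumerate}[(i)]
\item If $M_r$ is not almost everywhere equal to a polynomial of degree at most $r$, then at most $r+1$ directions are admissible.
\item Any $r+1$ distinct directions are exactly the admissible directions of some law whose $M_r$ is not such a polynomial.
\end{enumerate}
\end{thm}

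\subsection{Estimation Procedure and Minimax Rates}

Put $m=r+1$. A form means a homogeneous polynomial on $\mathbb R^p$, with norm $\|q\|=\sup_{\|e\|\le1}|q(e)|$. For a smooth $\psi$ with compact support inside $\B$, the directional derivatives $\partial_e$ define a form of degree $m$,
\[
q_\psi(e)=\int M_r(x)\,\partial_e^{m}\psi(x)\,dx .
\]
This form vanishes on the hyperplane $\alpha^\perp$, so $\alpha^Te$ is one of its linear factors. The proof below supplies test functions $\psi_1,\dots,\psi_N$, depending only on $\cP_r$, such that $\max_l\|q_{\psi_l}\|\ge c_0>0$ throughout $\cP_r$.

\medskip\noindent\textbf{Step 1: Estimate the forms.} Put $\hat q_l(e)=\hat M_r(\partial_e^m\psi_l)$, and let $\hat q$ be the one with the largest norm.

\noindent\textbf{Step 2: Score each direction.} Put $W(v)=n^{-1/2}+\sup\{|\hat q(e)|:e\perp v,\ \|e\|\le1\}$.

\noindent\textbf{Step 3: Select the list.} Let $\hat\alpha_1,\dots,\hat\alpha_m$ be weighted Fekete points, that is, unit vectors maximizing
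\[
V(v_1,\dots,v_m)=\prod_{i<j}d(v_i,v_j)\Big/\prod_iW(v_i).
\]

\begin{thm}\label{thm:list}
Assume (C1), $r\ge1$, $\Lambda\ge1$ and $0<\Delta\le\Delta_0(p,r)$, where $\Delta_0(p,r)>0$ is a constant. For each fixed $s$,
\[
R_s(n,\cP_r)\asymp\begin{cases}1,&s\le r,\\ n^{-1/(2r+2)},&s\ge r+1.\end{cases}
\]
The list from Steps 1--3 attains this rate. More precisely,
\begin{equation}\label{product}
\sup_{\cP_r}E\prod_{l=1}^{r+1}d(\hat\alpha_l,\alpha)\le Cn^{-1/2}.
\end{equation}
\end{thm}

\noindent\textbf{Remark 2.} It is the product of the errors that keeps the parametric rate. For $r=1$, two candidates are needed, and the better one has error of order $n^{-1/4}$ in the worst case. The hard cases in Theorem \ref{thm:k}(ii) lie near $P_0$. There all slopes are parallel to the index, so the MRSIP is also an MSIM.

\section{Discussion}

Under our conditions, the root-$n$ theory for the MRSIP index extends uniformly to merging and redundant components with a common variance. It does not extend to unbounded $k$. In particular, no rule for selecting $k$ can restore a uniform root-$n$ rate, because the lower bounds allow $k$ to be known.

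Several questions remain. The bound $(Ck)^k/\sqrt n$ is proved only for a common variance. With unequal variances and bounded $k$ our lower bounds remain valid, but the dependence on $k$ may be worse. The constants inside $(ck)^k$ and $(Ck)^k$ do not match. Corollary \ref{cor} determines the polynomial rate for every $\kappa$, but it places the threshold for consistency only in the interval $[1/2,1]$. Finally, we make no claim that our estimators can be computed efficiently.

\section{Proofs}\label{sec:proofs}

\noindent\textbf{Technical Conditions:}
\begin{enumerate}[({C}1)]
\item The observations are independent and identically distributed. The density $f$ of $x$ is supported on $\B$, and $f\ge\underline f>0$ there.
\item $|\beta_{j0}|+\|\beta_j\|\le1$ and $0<\sigma_j^2\le\Lambda$ for all $j$.
\item The $\pi_j$ are nonnegative, sum to one and are twice continuously differentiable on $[-1,1]$. They satisfy $\sum_j|\pi_j'|\le\Lambda$ and $\sum_j|\pi_j''|\le\Lambda$.
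\item The $L^2(\B)$ distance from $M_r$ to the polynomials of degree at most $r$ is at least $\Delta$.
\item $|\sum_j\pi_j'(\alpha^Tx_0)L_j(x_0)|\ge\Delta$ for some $x_0$ with $\|x_0\|\le1/2$.
\end{enumerate}

We take $\Delta_0\le1$. We write $\phi$ for the standard normal density, $Z$ for a standard normal variable, and $\mu(h)=\int h\,d\mu$. We use the bound $\mathrm{TV}(P^n,Q^n)\le\{n\chi^2(P,Q)\}^{1/2}$ without comment. The first two lemmas serve both sections.

\begin{lem}\label{lem:test}
Suppose that $s+1$ models in $\cQ$ have indices $\alpha_0,\dots,\alpha_s$ at mutual distances at least $2t$. Suppose also that their $n$-sample laws are within total variation $1/(2s+2)$ of one common law. Then $R_s(n,\cQ)\ge t/(2s+2)$.
\end{lem}

\begin{proof}
Each entry of a list is at distance less than $t$ from at most one $\alpha_i$. So at least one of the events $\{\min_ld(\hat\alpha_l,\alpha_i)\ge t\}$, $0\le i\le s$, occurs. One of them has probability at least $1/(s+1)$ under the common law, and hence at least $1/(2s+2)$ under its own model.
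\end{proof}

\begin{lem}\label{lem:mom}
Under (C1)--(C3), $E\|\hat M_r-M_r\|_*\le(Cr)^{r/2}n^{-1/2}$ for all $r\ge1$, with $C$ free of $r$ and $k$.
\end{lem}

\begin{proof}
The unit ball of $\cH$ is uniformly bounded, and its $t$-entropy in the supremum norm is at most $C/t$ (Birman and Solomjak, 1967). The same is true of $\mathcal G$, and hence of the class of functions $\psi g/f$. Dudley's entropy bound gives $E\,\Xi(w^0)\le Cn^{-1/2}$ for $w_i^0=1/f(x_i)$. The minimizer $w$ satisfies $\Xi(w)\le\Xi(w^0)$.

Expanding $E\{L_j(x)+\sigma_jZ\}^r=\sum_{|\gamma|\le r}a_{j\gamma}x^\gamma$ in monomials gives
\begin{equation}\label{expand}
M_r(x)=\sum_{|\gamma|\le r}x^\gamma g_\gamma(\alpha^Tx),\qquad g_\gamma=\sum_ja_{j\gamma}\pi_j .
\end{equation}
Here $|g_\gamma|$ and $|g_\gamma'|$ are at most $\Lambda\max_j|a_{j\gamma}|$, and
\[
\sum_\gamma\max_j|a_{j\gamma}|\le E(1+p+\sqrt\Lambda|Z|)^r\le(Cr)^{r/2}.
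\]
Also $\|x^\gamma\psi\|_{\cH}\le C(1+r)^p\|\psi\|_{\cH}$. So the bias of $\hat M_r$, given the design, has norm at most $(Cr)^{r/2}\Xi(w)$.

Given the design, the remainder is an average of the independent centered elements $w_i\{Y_i^r-M_r(x_i)\}\delta_{x_i}$ of the Hilbert space $\cH^*$. Since $\|\delta_x\|_*\le C$ and $M_{2r}\le(Cr)^r$, its mean squared norm is at most $(Cr)^r/n$.
\end{proof}

The next two lemmas give the lower and upper bounds of Theorem \ref{thm:k}.

\begin{lem}\label{lem:example}
If $\Delta_0(p)$ is small enough, then $P_\theta\in\cQ_{k_1+k_2}$ for all $k_1,k_2\ge1$ and $|\theta|\le\pi/4$. For $0<\theta\le\pi/4$,
\[
\chi^2(P_\theta,P_{-\theta})^{1/2}\le\theta B,\qquad\chi^2(P_\theta,P_0)^{1/2}\le\theta B+C\theta^2,
\]
where $B=(C/k_1)^{k_1}+(C\theta^2/k_2)^{k_2}$.
\end{lem}

\begin{proof}
Conditions (C2) and (C3) are immediate, with $\sum_j|\pi_j'|=1/2$. The Gauss rules integrate linear functions exactly, so $M_1=(a+b-ab)/2$. Its quadratic part is $-(\alpha_\theta^Tx)(\alpha_{-\theta}^Tx)/32$, which gives (C4) uniformly in $\theta$. Also $\sum_j\pi_j'L_j=-b/8$, which equals $-1/16$ at $x=0$. This gives (C5).

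Let $\|h\|_\phi^2=\int h^2(y)/\phi(|y|+1)\,dy$. A mixture of laws $N(t,1)$ with $|t|\le1$ has density at least $\phi(|y|+1)$. So the $\chi^2$ divergence between two such mixtures is at most the squared $\|\cdot\|_\phi$ distance between their densities.

Write $\phi(y-t)=\sum_{r\ge0}t^re_r(y)$. Cauchy's estimate on $|t|=\sqrt r$ gives $|e_r(y)|\le r^{-r/2}\phi(y)\exp(\sqrt r|y|+r/2)$. Hence $\|e_r\|_\phi\le(C/r)^{r/2}$ for $r\ge1$. It follows that
\begin{equation}\label{tail}
\sum_{r\ge2g}2^r\|e_r\|_\phi\le(C/g)^g\qquad(g\ge1),
\end{equation}
because the term with $r=2g+j$ is at most $(2C/g)^g\{4C/\max(j,1)\}^{j/2}$. The conditional density under $P_\theta$ is $\sum_r\mu_{a,b}(y^r)e_r$, and passing to $P_{-\theta}$ interchanges $a$ and $b$.

Put $E_l(j)=\sum_i\omega_{li}\xi_{li}^j-1/(j+1)$. Then $|E_l(j)|\le1$, and $E_l(j)=0$ for $j<2k_l$. The second Gauss rule is symmetric under $\xi\mapsto1-\xi$, so
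\begin{align*}
(\mu_{a,b}-\mu_{b,a})(y^r)&=(a^{r+1}-b^{r+1})\sum_i\omega_{1i}\xi_{1i}^r-(a-b)\sum_i\omega_{2i}\{b+\xi_{2i}(a-b)\}^r\\
&=(a^{r+1}-b^{r+1})E_1(r)-(a-b)\sum_{j=0}^r\binom rjb^{r-j}(a-b)^jE_2(j).
\end{align*}
In the second line the two exact integrals have cancelled, since each equals $(a^{r+1}-b^{r+1})/(r+1)$. As $|a-b|\le\theta<1$, the result is bounded in absolute value by
\[
2^r\theta\,\big\{1(r\ge2k_1)+\theta^{2k_2}1(r\ge2k_2)\big\}.
\]
Together with (\ref{tail}), this proves the first inequality.

For the second, let $u=(a+b)/2$ and let $u_0$ be the value of $u$ at $\theta=0$. Then $|u-u_0|\le\theta^2$, and
\[
\mu_{a,b}-\mu_{u_0,u_0}=\tfrac12(\mu_{a,b}-\mu_{b,a})+\tfrac12(\mu_{a,b}+\mu_{b,a}-2\mu_{u,u})+(\mu_{u,u}-\mu_{u_0,u_0}).
\]
On $[0,1]^2$, the first and second partial derivatives of $(a,b)\mapsto\mu_{a,b}(y^r)$ are at most $C(r+1)^2$ in absolute value, uniformly in $k_1,k_2$. So the last two terms have $r$th moments at most $C(r+1)^2\theta^2$ in absolute value. Since $\sum_r(r+1)^2\|e_r\|_\phi<\infty$, they contribute at most $C\theta^2$.
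\end{proof}

\begin{lem}\label{lem:stab}
Any two models in $\cQ_k$, with indices $\alpha,\tilde\alpha$ and moments $M,\tilde M$, satisfy
\[
d(\alpha,\tilde\alpha)\le(Ck)^kD(M,\tilde M).
\]
\end{lem}

\begin{proof}
By symmetry assume $\tau^2=\tilde\sigma^2-\sigma^2\ge0$. Add components of weight zero, if necessary, so that both models have $k$ components. Put
\[
\mu_x=\sum_j\pi_j(\alpha^Tx)\delta_{L_j(x)},\qquad\nu_x=\sum_j\tilde\pi_j(\tilde\alpha^Tx)N\{\tilde L_j(x),\tau^2\}.
\]
The two conditional laws are the convolutions of $\mu_x$ and $\nu_x$ with $N(0,\sigma^2)$. Hence
\[
(\mu_x-\nu_x)(y^r)=\sum_{i\le r/2}\binom r{2i}(2i-1)!!\,(-\sigma^2)^i(M_{r-2i}-\tilde M_{r-2i})(x).
\]
For $r\le2k$ we have $(2i-1)!!\le(2k)^i$. So this function of $x$ has $\|\cdot\|_*$ norm at most $(Ck)^kD$, where $D=D(M,\tilde M)$. Consequently,
\begin{equation}\label{dual}
\Big|\int(\mu_x-\nu_x)(T_x)\,dx\Big|\le(Ck)^kD
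\end{equation}
whenever $T_x(y)=\sum_{r\le2k}t_r(x)y^r$ and $\|t_r\|_{\cH}\le C^k$ for all $r$. We now construct two such test functions.

\emph{A cut between the components.} Take $x_0$ from (C5) for the first model, and put
\[
G(y)=\sum_j\pi_j'(\alpha^Tx_0)\,1\{L_j(x_0)<y\}.
\]
We have $|G|\le\Lambda$. Since $\sum_j\pi_j'=0$, (C5) gives $|\int_{-1}^1G|\ge\Delta$. Therefore $|G|\ge\Delta/4$ on a subset of $[-1,1]$ of measure at least $\Delta/(2\Lambda)$. The function
\[
J(y)=\sum_j|y-L_j(x_0)|^{-1/2}+\sum_j|y-\tilde L_j(x_0)|^{-1/2}
\]
has integral at most $8k$ over $[-1,1]$. So there is a $y_0\in[-1,1]$ with $|G(y_0)|\ge\Delta/4$ and $J(y_0)\le Ak$, where $A=16\Lambda/\Delta$.

Put $\rho=(2Ak)^{-2}$. All the values $L_j(x_0)$ and $\tilde L_j(x_0)$ are at least $4\rho$ from $y_0$. By the inequality of arithmetic and geometric means, $\prod_j|y_0-L_j(x_0)|\ge A^{-2k}$. From now on let $\|x-x_0\|\le\rho$. Then the sets
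\[
S=\{j:L_j(x)<y_0\},\qquad\tilde S=\{j:\tilde L_j(x)<y_0\}
\]
do not depend on $x$. If also $|y-y_0|\le\rho$, then $|y-L_j(x)|\ge|y_0-L_j(x_0)|/2$, so
\begin{equation}\label{Qlow}
Q_x(y):=\prod_{j=1}^k\{y-L_j(x)\}^2\ge(4A^4)^{-k}\qquad(|y-y_0|\le\rho).
\end{equation}
Powers of $k$ and $1/\rho$ with fixed exponents will be absorbed into $C^k$.

\emph{A polynomial that detects the cut.} Let $\Gamma$ be the positively oriented circle in the complex plane with diameter $[-3,y_0]$. Define the real polynomial
\[
h_x(y)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{Q_x(\zeta)-Q_x(y)}{(\zeta-y)Q_x(\zeta)}\,d\zeta,
\]
which has degree at most $2k-1$. The distance from $L_j(x)\in[-1,1]$ to $\Gamma$ is $|L_j(x)-y_0|\ge3\rho$. Thus $|Q_x(\zeta)|\ge Q_x(y_0)\ge C^{-k}$ on $\Gamma$. It follows that the coefficients of $h_x$ and $Q_x$ are bounded by $C^k$. So are their $x$-derivatives up to order $p$, since each derivative costs a factor of at most $Ck/\rho$.

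We claim that
\begin{equation}\label{major}
|h_x(y)-1(y<y_0)|\le C^kQ_x(y)\qquad\text{for all }y\in\mathbb R.
\end{equation}
If $|y|\le2$ and $|y-y_0|\ge\rho$, Cauchy's formula gives
\[
h_x(y)-1(y<y_0)=-\frac{Q_x(y)}{2\pi\mathrm i}\oint_\Gamma\frac{d\zeta}{(\zeta-y)Q_x(\zeta)},
\]
and $|\zeta-y|\ge\rho$ on $\Gamma$. If $|y-y_0|<\rho$, the left side of (\ref{major}) is at most $C^k$, and (\ref{Qlow}) applies. If $|y|>2$, the left side is at most $C^k|y|^{2k}$, while $Q_x(y)\ge(|y|/2)^{2k}$. This proves the claim. Writing $\pi_S=\sum_{j\in S}\pi_j$, we obtain
\begin{equation}\label{mu}
\mu_x(h_x)=\pi_S(\alpha^Tx),\qquad\mu_x(Q_x)=0 .
\end{equation}

\emph{The difference of the variances.} Let $X\sim N(t,\tau^2)$ with $t<y_0$ and $\tau>0$. Comparing densities, the interval $[y_0+i\rho,y_0+(i+1)\rho)$ has at most $\exp\{-i^2\rho^2/(2\tau^2)\}$ times the probability of $[y_0,y_0+\rho)$. Summing over $i\ge0$ and using (\ref{Qlow}) gives
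\[
P(X\ge y_0)\le(C/\rho)\,P(|X-y_0|\le\rho)\le C^kE\,Q_x(X).
\]
The case $t>y_0$ is symmetric, and no mass crosses $y_0$ if $\tau=0$. Apply this and (\ref{major}) to each component of $\nu_x$. The result is
\begin{equation}\label{nu}
|\nu_x(h_x)-\tilde\pi_{\tilde S}(\tilde\alpha^Tx)|\le C^k\nu_x(Q_x)=C^k(\nu_x-\mu_x)(Q_x).
\end{equation}

\emph{Differentiating across the second index.} Choose a unit vector $e\perp\tilde\alpha$ with $e^T\alpha=d(\alpha,\tilde\alpha)$. Let $\psi$ be a smooth probability density supported in $\|x-x_0\|\le\rho/2$. Let $\chi\ge0$ be a smooth function that equals one there and is supported in $\|x-x_0\|\le\rho$. We obtain both by rescaling fixed functions. Integration by parts gives
\[
\int\partial_e\psi\ \tilde\pi_{\tilde S}(\tilde\alpha^Tx)\,dx=0,\qquad
\int\partial_e\psi\ \pi_S(\alpha^Tx)\,dx=-d(\alpha,\tilde\alpha)\int\psi\,\pi_S'(\alpha^Tx)\,dx .
\]
By (C3), $|\pi_S'(\alpha^Tx)-G(y_0)|\le\Lambda\rho\le\Delta/8$. So the last integral is at least $\Delta/8$ in absolute value. Since $|\partial_e\psi|\le C^k\chi$, (\ref{mu}) and (\ref{nu}) yield
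\[
\frac\Delta8\,d(\alpha,\tilde\alpha)\le\Big|\int(\mu_x-\nu_x)(\partial_e\psi\,h_x)\,dx\Big|+C^k\int(\nu_x-\mu_x)(\chi Q_x)\,dx .
\]
Both terms are at most $(Ck)^kD$ by (\ref{dual}).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:k}.}
By Lemma \ref{lem:mom},
\[
E\,D(\hat M,M)\le n^{-1/2}\sum_{r=1}^{2k}(Cr/k)^{r/2}\le C^kn^{-1/2}.
\]
The fitted moments satisfy $D(\tilde M,M)\le2D(\hat M,M)+n^{-1/2}$. Lemma \ref{lem:stab} now gives the upper bound in (i). The upper bound in (ii) follows from this, the inclusion $\cQ_k\subset\cP_1$ and Theorem \ref{thm:list}, whose proof does not use the present theorem.

For the lower bound in (i), fix an integer $g\ge1$ with $1/(4g+2)\le\epsilon$. If $k>g$, take $k_2=g$ and $k_1=k-g$. Since $k\le(g+1)k_1$ and $k^g\le2^{gk}$, Lemma \ref{lem:example} gives
\[
\chi^2(P_\theta,P_{-\theta})^{1/2}\le\theta(C_g/k)^k+C_g\theta^{2g+1}.
\]
Take $\theta=c_g\min\{(k/C_g)^kn^{-1/2},\,n^{-1/(4g+2)}\}$ with $c_g$ small. Then $\mathrm{TV}(P_\theta^n,P_{-\theta}^n)\le1/4$ and $d(\alpha_\theta,\alpha_{-\theta})=\sin2\theta\ge\theta$, so Lemma \ref{lem:test} applies. If $k\le g$, take $k_1=k_2=1$ and $\theta=cn^{-1/2}$. This gives $R_1\ge cn^{-1/2}\ge c(k/g)^kn^{-1/2}$.

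For the lower bound in (ii), take $k_2=1$ and $k_1=k-1$. Then
\[
\chi^2(P_\theta,P_0)^{1/2}\le\theta(C/k)^k+C\theta^2 .
\]
Apply Lemma \ref{lem:test} to $P_t,P_{2t},\dots,P_{(s+1)t}$, with common law $P_0^n$ and $t=c\min\{(k/C)^kn^{-1/2},\,n^{-1/4}\}$ for small $c$. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor}.}
For finite $\kappa$ and any fixed $C>0$, we have $(Ck)^k=n^{\kappa+o(1)}$. For $\kappa=\infty$, this quantity exceeds every power of $n$. The two rates therefore follow from Theorem \ref{thm:k} and $R_1\le1$, since $\epsilon$ is arbitrary.

Let $1/2<\kappa\le1$. Choose $A'$ strictly between $(1-\kappa)/(2\kappa-1)$ and $A$. Then choose $\delta>0$ with $(2A'+1)(\kappa-1/2-\delta)>1/2$. Take
\[
k_1=\lceil(1/2+\delta)\log n/\log\log n\rceil,\qquad k_2=k-k_1,\qquad\theta=(\log n)^{-A'} .
\]
The two terms of $B$ are $n^{-1/2-\delta+o(1)}$ and $n^{-(2A'+1)(\kappa-1/2-\delta)+o(1)}$. So $B=o(n^{-1/2})$, and Lemmas \ref{lem:test} and \ref{lem:example} give $R_1\ge c\theta\ge(\log n)^{-A}$ for large $n$.

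If $\kappa>1$, take $k_1=k_2=\lfloor k/2\rfloor$ and $\theta=\pi/4$. Again $B=o(n^{-1/2})$, and now the two indices are orthogonal. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:iden}.}
(i) If $\alpha$ is admissible, then $M_r$ has the form $\sum_{|\gamma|\le r}x^\gamma g_\gamma(\alpha^Tx)$ with bounded $g_\gamma$. It is thus a polynomial of degree at most $r$ along every line with direction $e\perp\alpha$. Integrating by parts along these lines gives $q_\psi(e)=0$. So $\alpha^Te$ divides every $q_\psi$.

If all $q_\psi$ vanish identically, then by polarization all distributional derivatives of $M_r$ of order $r+1$ vanish. In that case $M_r$ is a polynomial of degree at most $r$. Otherwise some $q_\psi$ is a nonzero form of degree $r+1$, and it has at most $r+1$ nonproportional linear factors.

(ii) Let $K=\{(\beta_0,\beta):|\beta_0|+\|\beta\|\le1\}$. Let $g_0$ be the uniform density on $K$, and let $g_1$ be a smooth density with compact support inside $K$. Put
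\[
f_i(y|x)=\int\phi(y-\beta_0-\beta^Tx)\,g_i(\beta_0,\beta)\,d\beta_0\,d\beta,\qquad i=0,1 .
\]
Let $q$ be a form of degree $r+1$ with $\|q\|=1$ that has a real linear factor, say $q(x)=(\alpha^Tx)\tilde q(x)$ with $\|\alpha\|=1$. By compactness, $\|\tilde q\|$ is bounded by a constant depending only on $p$ and $r$. So there is an $\eta=\eta(p,r)>0$ with $\eta|\tilde q(\partial_\beta)g_1|\le g_0/2$ for all such $q$ and $\alpha$. For $|z|\le1$,
\begin{equation}\label{Pi}
g_0+\eta z\,\tilde q(\partial_\beta)g_1
\end{equation}
is then a probability density on $K$; the second term integrates to zero because $r\ge1$. Use it in (\ref{general}) with $\sigma^2=1$. Integration by parts turns each $\partial_{\beta_l}$ into $x_l\partial_y$. The conditional density of $Y$ is therefore
\begin{equation}\label{fq}
f_q(y|x)=f_0(y|x)+\eta\,q(x)\,\partial_y^rf_1(y|x).
\end{equation}
This depends on $q$ but not on the chosen factor. Hence every real linear factor of $q$ gives an admissible direction.

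Under $f_q$, the moment $M_r$ equals $(-1)^rr!\,\eta q$ plus a polynomial of degree at most $r$. If $\int\psi\ne0$, then $q_\psi$ is a nonzero multiple of $q$. By the proof of (i), no other direction is admissible. It remains to take $q$ proportional to the product of the $r+1$ prescribed linear forms. \qed

\begin{lem}\label{lem:form}
Let $q$ be a form of degree $m$, and let $v_0,\dots,v_m$ be pairwise nonparallel unit vectors. Put $J_i=\sup\{|q(e)|:e\perp v_i,\ \|e\|\le1\}$. Then, with $C$ depending only on $p$ and $m$,
\[
\|q\|\le C\sum_{i=0}^m\frac{J_i}{\prod_{j\ne i}d(v_i,v_j)} .
\]
\end{lem}

\begin{proof}
Let $(e,e')$ be a uniformly distributed orthonormal pair. The gradient of $q$ is bounded by $C\|q\|$ on $\B$, so $|q(e)|\ge\|q\|/2$ with probability at least $c_1(p,m)>0$. Put $D_{ij}=(v_i^Te)(v_j^Te')-(v_i^Te')(v_j^Te)$. By rotation invariance, the law of $|D_{ij}|/d(v_i,v_j)$ depends only on $p$, and it has no atom at zero. By a union bound, we can fix a pair with $|q(e)|\ge\|q\|/2$ and $|D_{ij}|\ge c_2(p,m)\,d(v_i,v_j)$ for all $i\ne j$.

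The vectors $e_i=(v_i^Te')e-(v_i^Te)e'$ satisfy $e_i\perp v_i$, $\|e_i\|\le1$ and $|v_j^Te_i|=|D_{ij}|$. Lagrange interpolation of the binary form obtained by restricting $q$ to the span of $e$ and $e'$ gives
\[
q(e)=\sum_{i=0}^mq(e_i)\prod_{j\ne i}\frac{v_j^Te}{v_j^Te_i},
\]
and the bound follows.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:list}.}
\emph{Upper bound.} By (\ref{expand}), the functions $M_r$ arising in $\cP_r$ are uniformly bounded and uniformly Lipschitz. Their closure in the supremum norm is compact, and by (C4) it contains no polynomial of degree at most $r$. Each of its elements therefore has some $q_\psi\neq0$, and $q_\psi$ depends continuously on that element. A finite subcover provides $\psi_1,\dots,\psi_N$ and $c_0>0$ with $\max_l\|q_{\psi_l}\|\ge c_0$ on $\cP_r$.

Let $T=\max_l\|\hat q_l-q_{\psi_l}\|$. Lemma \ref{lem:mom} gives $ET\le Cn^{-1/2}$. Each $q_{\psi_l}$ vanishes on $\alpha^\perp$, so $W(\alpha)\le T+n^{-1/2}$.

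Put $v_0=\alpha$ and $v_l=\hat\alpha_l$ for $1\le l\le m$. The $\hat\alpha_l$ are pairwise nonparallel because they maximize $V$. We may assume that none is parallel to $\alpha$, since otherwise the product in (\ref{product}) is zero. Define $V$ for $m+1$ vectors by the same formula. Then
\[
\frac{W(v_i)}{\prod_{j\ne i}d(v_i,v_j)}=\frac{V(v_j:j\neq i)}{V(v_0,\dots,v_m)} .
\]
By Step 3, the right side is largest for $i=0$. Lemma \ref{lem:form} therefore gives
\[
\|\hat q\|\prod_{l=1}^md(\hat\alpha_l,\alpha)\le C\,W(\alpha)\le C(T+n^{-1/2}).
\]
If $T\le c_0/2$, then $\|\hat q\|\ge c_0/2$. Otherwise the product of the distances is at most $1\le2T/c_0$. Taking expectations proves (\ref{product}). The smallest distance is at most the $m$th root of the product, so Jensen's inequality gives $R_s\le Cn^{-1/(2m)}$ for $s\ge m$. For $s\le r$, the bound $R_s\le1$ is trivial.

\emph{Approximation by finite mixtures.} Consider the laws (\ref{fq}). Since $\|q\|=1$, their $r$th moments are at $L^2$ distance at least $2\Delta_0(p,r)$ from the polynomials of degree at most $r$, for a suitable $\Delta_0(p,r)>0$.

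Fix a linear factor $\alpha^Tx$ of $q$. Partition $K$ into finitely many cells of positive volume and diameter at most $\delta$. Place one component of unit variance at a point of each cell, and let $\pi_j(z)$ be the integral of (\ref{Pi}) over the $j$th cell. These proportions are positive and linear, with $\sum_j|\pi_j'|\le1/2$. Uniformly in $x$, the conditional law changes by at most $C\delta$ in total variation, and $M_r$ changes by at most $C\delta$.

Thus, for every $n$ and every linear factor $\alpha^Tx$ of $q$, there are models in $\cP_r$ with index $\alpha$ whose $n$-sample laws are arbitrarily close to that of $f_q$. An arbitrarily small change of the slopes of the $\pi_j$, keeping their sum zero, also makes all proportions nonconstant, as Xiang and Yao require.

\emph{Lists with $s\le r$.} Fix $r+1$ distinct directions, and let $q$ be the normalized product of their linear forms. Apply Lemma \ref{lem:test} to finite approximations of $f_q$ that have $s+1$ of these indices. This gives $R_s\ge c$.

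\emph{Lists with $s\ge r+1$.} For $0\le t\le1$, let $q_t(x)=x_1^m-t^mx_2^m$. It has norm one and the factor $x_1-tx_2$. The corresponding directions for $t$ and $t'$ are at distance at least $|t-t'|/2$. We have $f_{q_0}\ge f_0/2$. Moving the derivatives onto $g_1$, in the variable $\beta_0$, shows that $|\partial_y^rf_1|\le Cf_0$. Hence (\ref{fq}) gives
\[
\chi^2(f_{q_t},f_{q_0})\le Ct^{2m}.
\]
Take $t_i=ic\,n^{-1/(2m)}$ for $i=0,\dots,s$, with $c$ small. Apply Lemma \ref{lem:test} to finite approximations of the laws $f_{q_{t_i}}$, with the $n$-sample law of $f_{q_0}$ as the common law. This gives $R_s\ge cn^{-1/(2m)}$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mathematics of the USSR-Sbornik}, 2, 295--317.
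\item Breunig, C. (2021). Varying random coefficient models. \emph{Journal of Econometrics}, 221. arXiv:1804.03110.
\item Fan, J., Yao, Q. and Cai, Z. (2003). Adaptive varying-coefficient linear models. \emph{Journal of the Royal Statistical Society, Series B}, 65, 57--80.
\item H\"ardle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. \emph{Journal of the American Statistical Association}, 84, 986--995.
\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics}, 46, 2844--2870.
\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics}, 49, 3206--3227.
\item Huang, M. and Yao, W. (2012). Mixture of regression models with varying mixing proportions: a semiparametric approach. \emph{Journal of the American Statistical Association}, 107, 711--724.
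\item Lu, Z., Tj{\o}stheim, D. and Yao, Q. (2007). Adaptive varying-coefficient linear models for stochastic processes: asymptotic theory. \emph{Statistica Sinica}, 17, 177--197.
\item Nguyen, H., Nguyen, T. and Ho, N. (2023). Demystifying softmax gating function in Gaussian mixture of experts. \emph{Advances in Neural Information Processing Systems}, 36.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48, 1981--2007.
\item Xiang, S. and Yao, W. (2016). Mixture of regression models with single-index. arXiv:1602.06610.
\item Xiang, S. and Yao, W. (2020). Semiparametric mixtures of regressions with single-index for model based clustering. \emph{Advances in Data Analysis and Classification}, 14. arXiv:1708.04142.
\item Young, D. S. and Hunter, D. R. (2010). Mixtures of regressions with predictor-dependent mixing proportions. \emph{Computational Statistics and Data Analysis}, 54, 2253--2266.
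\end{list}

\end{document}
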